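# When a Perfect Manifold Score Certifies Flatness: A Threshold at the First Laplacian Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aggregated manifold score compares the average volume of geodesic balls with the volume of Euclidean balls. We ask when exact agreement on an interval of radii $[0,R]$ forces a manifold to be flat. Near a flat torus of dimension at least three, the answer depends on the first Laplacian eigenvalue $\lambda_1$. Agreement forces flatness when $R\sqrt{\lambda_1}$ exceeds an explicit constant smaller than $\pi$, and does not when $R\sqrt{\lambda_1}$ is small. For real-analytic metrics near a flat one, any interval suffices. In contrast, every closed manifold of dimension at least three has a smooth non-flat metric with a perfect score on some interval.

**Keywords** manifold density function, Ripley's $K$-function, geodesic balls, rigidity

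## 1 Introduction

Holmgren, Quist, Schupbach, Fasy and Rieck [7] validate the output of manifold learning by counting pairs of points within distance $r$. For a uniform sample of a closed connected Riemannian $n$-manifold $(\mathbb X,g)$ of volume $V$, the proportion of such pairs converges to
$$K_g(r)=\frac1{V^2}\int_{\mathbb X}\operatorname{Vol}B(x,r)\,dx .$$
Their aggregated score compares this proportion with the *manifold density function* $K_{\mathbb X}(r)=\omega_nr^n/V$, where $\omega_n$ is the volume of the Euclidean unit ball. Flat manifolds attain $K_g=K_{\mathbb X}$ for small $r$. To use the score for validation, one needs to know about the converse. Does a perfect score certify flatness, and how large must the range of radii be?

The pointwise version, in which every small ball has Euclidean volume, is the conjecture of Gray and Vanhecke [6], who proved it for $n\le3$; see [13] for $n=4$. Non-flat examples satisfying it to high finite order appear in [6, 8]. The averaged function $K_g$ is the global distance distribution of Mémoli and Needham [11], and its Taylor coefficients are essentially O'Hara's residues [12]. It characterizes space forms under curvature bounds [9, 11]. On tori, Burago and Ivanov [1] proved without curvature assumptions that Euclidean volume growth of the universal cover, as $r\to\infty$, implies flatness.

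Our rigidity theorem is a local counterpart of that result at a finite radius. Our examples agree with the Euclidean model exactly on an interval, which for smooth metrics cannot be read from Taylor coefficients.

**Contributions.** Let $n\ge3$. Put $\gamma=\sqrt{2n/(n-1)}$, and let $C_n$ be twice the first positive zero of the Bessel function $J_{-\gamma/2}$. Since this zero increases with the order, $C_n<\pi$. Numerically, $C_n$ increases from about $1.51$ to about $2.31$. We prove the following.

1. If $R\sqrt{\lambda_1}>C_n$, a metric near a flat torus with a perfect score on $[0,R]$ is flat (Theorem 3.3). If $R\sqrt{\lambda_1}$ is below a positive constant independent of the torus, this is false (Theorem 4.9).
2. A real-analytic metric near a flat metric, with a perfect score on any interval $[0,R]$, is flat (Corollary 3.4).
3. On every closed connected $n$-manifold, every germ $\omega_nr^n\kappa(r)/V$ with $\kappa$ smooth, even and $\kappa(0)=1$ is the germ of $K_g$ for a smooth non-flat metric (Theorem 4.10). The case $\kappa=1$ gives a perfect score.

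## 2 Background

### 2.1 Definitions from Geometry

Give the unit tangent bundle $S\mathbb X$ the Liouville measure $dv$, with fibers of mass one. Along the geodesic with initial vector $v$, let $\mathcal R(s)$ be the Jacobi operator in a parallel orthonormal frame of the normal bundle. Let $J(v;s_1,s_2)$ solve
$$\partial_2^2J=-\mathcal R(s_2)J,\qquad J=0,\ \ \partial_2J=I\ \text{ at }s_2=s_1 .$$
Then also $\partial_1^2J=-J\mathcal R(s_1)$. Write $j=\det J$.

**Definition 2.1 (Defect).** The *defect* of $g$ is the smooth even function
$$A_g(r)=\int_{S\mathbb X}\bigl(r^{1-n}j(v;0,r)-1\bigr)\,dv .$$
We call $g$ *perfect on $[0,R]$* if $A_g$ vanishes there.

Below the injectivity radius,
$$K_g(r)-K_{\mathbb X}(r)=\frac{n\omega_n}{V^2}\int_0^rs^{n-1}A_g(s)\,ds,\tag{1}$$
so perfection means $K_g=K_{\mathbb X}$. For any fixed $R$ and metrics close enough to a flat one, it means the same with balls measured in the universal cover.

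The $r^2$ coefficient of $A_g$ is $-\frac1{6n}\int\mathrm{Sc}$. Correcting the score by the average scalar curvature therefore has no effect on a perfect metric. On a surface with Gaussian curvature $\mathcal K$, Gray's expansion [5] gives
$$A_g(r)=-\frac{\pi\chi(\mathbb X)}3r^2+\frac{r^4}{120}\int\mathcal K^2+O(r^6).$$
Thus perfect surfaces are flat, and we assume $n\ge3$ from now on.

### 2.2 Definitions from Analysis

Let $\mathcal E_R$ be the space of smooth even functions on $[-R,R]$ that vanish at $0$, and put $\mathcal E=\mathcal E_1$. For $M\geq2$, let $Y^M$ be the corresponding space of $C^M$ functions on $[-1,1]$, viewed as a closed subspace of $C^M[0,1]$. Polynomials are dense in these spaces.

Write $\theta=r\,d/dr$, and use the same symbol in other variables. For $b>-2$, the operator
$$(\theta+b)^{-1}f(r)=\int_0^1f(rs)s^{b-1}ds$$
is continuous on $\mathcal E_R$ and $Y^M$. For $b>0$ it is continuous on $C^M[0,1]$, and $r(\theta+b)^{-1}$ gains one derivative.

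Put $\mathcal S_nf(r)=\mathbb E f(rc)$, where $c$ is a coordinate of a uniform point of $S^{n-1}$. This is an automorphism of $\mathcal E_R$. Indeed, for odd $n$ it is the product of $i(\theta+i)^{-1}$ over odd $i\le n-2$. For even $n$, the operator $\mathcal S_{n+1}$ is the product of $\mathcal S_n$ and a commuting average of dilations. Hence
$$\mathcal M_n=\frac{\theta}{4(\theta^2-1)(\theta+2)}\,\mathcal S_n$$
is also an automorphism.

**Theorem 2.2 (Graves [4]).** Let $T$ be a surjective bounded operator between Banach spaces. There is $c>0$ with the following property. If $F$ is $C^1$ on the $\varepsilon$-ball about $0$ and $\|F'-T\|\le c$ there, then its image contains the open $c\varepsilon$-ball about $F(0)$.

## 3 Rigidity of the Manifold Score

### 3.1 The Second Variation

Let $g_0$ be a flat metric of volume $V$ on a torus. Expand a symmetric two-tensor as $h=\sum\hat h(\xi)e^{i\langle\xi,x\rangle}$, so that $\lambda_1=\min_{\xi\ne0}|\xi|^2$. Let $H_\xi$ be the restriction of $\hat h(\xi)$ to $\xi^\perp$, with trace $T_\xi$ and trace-free part $H^\circ_\xi$.

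**Lemma 3.1 (Second Variation).** In $C^M[-R,R]$, locally uniformly in $g_0$,
$$A_{g_0+h}=V\mathcal M_n\sum_{\xi\ne0}\Bigl(|T_\xi|^2(\theta^2-\gamma^2)-2|H_\xi^\circ|^2\Bigr)(\cos|\xi|r-1)+O\bigl(\|h\|_{C^{M+10}}^3\bigr).$$

*Proof.* By smooth dependence of ordinary differential equations, $h\mapsto A_{g_0+h}$ is $C^3$ from $C^{M+10}$ to $C^M$. It remains to find its Taylor polynomial. Iterating the Jacobi equation gives
$$J(v;0,r)=rI-\int_0^r s(r-s)\mathcal R(s)\,ds+\iint_{0<s<s'<r}s(s'-s)(r-s')\mathcal R(s')\mathcal R(s)\,ds\,ds'+\cdots .$$
Take determinants and use the invariance of $dv$ under the geodesic flow. Modulo cubic terms,
$$A_g(r)=-\frac{r^2}{6n}\int\mathrm{Sc}+\int_0^r\left[\frac{u(r-u)^3}{6r}E_1(u)+\frac{(r-u)^5}{30r^2}\bigl(E_1(u)-E_2(u)\bigr)\right]du,\tag{2}$$
where $E_1(u)=\int\operatorname{tr}\mathcal R(0)\operatorname{tr}\mathcal R(u)\,dv$ and $E_2(u)=\int\operatorname{tr}(\mathcal R(0)\mathcal R(u))\,dv$. In these two integrals we may use linearized curvature along straight lines, so the Fourier modes decouple.

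Fix $\xi$, put $\lambda=|\xi|$, and write $v=c\,\xi/\lambda+\sqrt{1-c^2}\,\omega$ with $\omega\perp\xi$. The linearized Jacobi operator has amplitude $\frac12\lambda^2\Delta H\Delta$, where $\Delta$ acts on $\xi^\perp$ as $1$ on $\omega$ and as $c$ on $\omega^\perp$. Thus
$$\operatorname{tr}\Delta H\Delta=c^2T+(1-c^2)H(\omega,\omega),$$
$$|\Delta H\Delta|^2=c^4|H|^2+2c^2(1-c^2)|H\omega|^2+(1-c^2)^2|H(\omega,\omega)|^2 .$$
For even $\beta\ge4$, the moments of the sphere give
$$\mathbb E\,c^{\beta-4}|\operatorname{tr}\Delta H\Delta|^2=\mathbb Ec^\beta\left[\frac{\beta+1}{\beta-1}|T|^2+\frac{|T|^2+2|H|^2}{(\beta-3)(\beta-1)}\right],$$
$$\mathbb E\,c^{\beta-4}\bigl(|\operatorname{tr}\Delta H\Delta|^2-|\Delta H\Delta|^2\bigr)=\mathbb Ec^\beta\,\frac{\beta+1}{\beta-1}\bigl(|T|^2-|H|^2\bigr).$$

Both $E_i(u)$ contain the factor $\cos(\lambda cu)$. Expanding it, these two moments enter the coefficient of $V(-1)^{\beta/2}(\lambda r)^\beta/\beta!$ in (2) with weights $\frac{\beta-3}{4(\beta+1)}$ and $\frac1{(\beta+1)(\beta+2)}$. That coefficient is therefore
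$$\frac{\beta\,\mathbb Ec^\beta}{4(\beta^2-1)(\beta+2)}\Bigl[(\beta^2-2)|T|^2-2|H|^2\Bigr].$$
This also holds for $\beta=2$, by the standard expansion $\int\mathrm{Sc}=\frac V4\sum|\xi|^2(|T_\xi|^2-|H_\xi|^2)$ modulo cubic terms. Finally, substitute $|H|^2=|H^\circ|^2+|T|^2/(n-1)$. ∎

### 3.2 A Positive Test

The two kinds of modes have opposite signs for small $|\xi|r$. We now find one linear functional that is positive on both once $|\xi|R>C_n$. The function $F_0$ below is modeled on the extremizers of Logan's problem [10, 2].

**Lemma 3.2 (Test Functional).** Suppose $\mu R>C_n$. There is a continuous functional $\ell$ on $\mathcal E_R$, of order bounded independently of $\mu$ and $R$, such that
$$G(\lambda)=\ell(1-\cos\lambda r)\quad\text{and}\quad F=(\gamma^2-\theta^2)G$$
are both bounded below by a positive constant on $[\mu,\infty)$.

*Proof.* Put $\nu=-\gamma/2>-1$ and $z=C_n/2$. The function
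$$F_0(x)=\frac{x^{2+\gamma}J_\nu(x)^2}{x^2-z^2}$$
is even and entire of exponential type $2$, and it vanishes at $0$. It is negative on $(0,z)$ and nonnegative afterwards.

For $\operatorname{Re}a>0$ one has $\int_0^\infty xJ_\nu(x)^2(x^2+a^2)^{-1}dx=I_\nu(a)K_\nu(a)$ [3, 6.535]. Take $a=\varepsilon+iz$ and let $\varepsilon\to0$. Dominated convergence gives
$$\int_0^\infty F_0(y)y^{-1-\gamma}dy=0.\tag{3}$$

Define
$$G_0(x)=\frac1{2\gamma}\int_0^1(s^\gamma-s^{-\gamma})F_0(sx)\frac{ds}s .$$
It is even and entire of type at most $2$, vanishes at $0$, and satisfies $(\gamma^2-\theta^2)G_0=F_0$. By (3),
$$G_0(x)=\frac{x^\gamma}{2\gamma}\int_0^\infty\Bigl[\min\{1,(y/x)^{2\gamma}\}-(z/x)^{2\gamma}\Bigr]F_0(y)y^{-1-\gamma}dy .$$
For $x>z$ the integrand is nonnegative, so $G_0(x)>0$. Since
$$F_0(y)=\tfrac2\pi y^{\gamma-1}\bigl(\cos^2(y-\mathrm{const})+o(1)\bigr),$$
we also get $cx^{\gamma-1}\le G_0(x)\le Cx^\gamma$ for large $x$.

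Choose $s_0\in(z/\mu,R/2)$ and set $G(\lambda)=\int_{s_0}^{R/2}G_0(s\lambda)\,ds$. Then $F$ is the same average of $F_0$. Both are positive on $[\mu,\infty)$, and both tend to infinity because $\gamma>1$. The Paley–Wiener–Schwartz theorem provides $\ell$. ∎

### 3.3 Rigidity

**Theorem 3.3 (Rigidity Above the Threshold).** There is $N=N(n)$ with the following property. Let $g_0$ be a flat metric on $\mathbb T^n$, and let $R\sqrt{\lambda_1(g_0)}>C_n$. Then every smooth metric sufficiently $C^N$-close to $g_0$ that is perfect on $[0,R]$ is flat.

*Proof.* Fix $\mu$ with $C_n/R<\mu<\sqrt{\lambda_1(g_0)}$, and take $\ell$ from Lemma 3.2. The functional $\ell\mathcal M_n^{-1}$ is continuous in a $C^M$ norm with $M=M(n)$. Put $l=M+10+n$ and $N=3l+1$.

Pass to harmonic coordinates of the form $x+\zeta(x)$ with $\zeta$ periodic. By Schauder estimates, the metric stays $C^{N-1}$-close to $g_0$. Write it as $g_1+h$, where $g_1$ is constant and $h$ has mean zero. Then $\lambda_1(g_1)>\mu^2$, and we take all Fourier expansions with respect to $g_1$.

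Harmonicity says that $e=\operatorname{div}h-\frac12d\operatorname{tr}h$ is $O(|h||\nabla h|)$. It determines the components of $\hat h(\xi)$ along $\xi$, and gives $|\hat h(\xi)|\le C(|H_\xi|+|\hat e(\xi)|)$. Since $\|h\|_{C^1}$ is small, we obtain
$$\|h\|_{L^2}^2\le C\sum_{\xi\neq0}|H_\xi|^2 .$$
Lemma 3.1, Sobolev embedding and interpolation now yield
$$\begin{aligned}0=\ell\mathcal M_n^{-1}A_g&\ge c\sum_{\xi\ne0}\bigl(F(|\xi|)|T_\xi|^2+2G(|\xi|)|H_\xi^\circ|^2\bigr)-C\|h\|_{H^l}^3\\&\ge\bigl(c'-C\|h\|_{H^{3l}}\bigr)\|h\|_{L^2}^2 .\end{aligned}$$
Hence $h=0$. ∎

On $\mathbb R^n/\mathbb Z^n$ the required radius is $C_n/2\pi$, which lies below the injectivity radius $1/2$ in every dimension.

**Corollary 3.4 (Analytic Rigidity).** Every flat metric on a closed manifold has a $C^N$-neighborhood in which each real-analytic metric that is perfect on some interval $[0,\varepsilon]$ is flat.

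*Proof.* By Bieberbach's theorem we may pass to a torus cover. Fix $R$ and a neighborhood as in Theorem 3.3. If $g$ is analytic, then $A_g$ is analytic on $\mathbb R$. Vanishing on $[0,\varepsilon]$ therefore implies vanishing on $[0,R]$. ∎

## 4 Curved Manifolds with a Perfect Score

At a smooth metric, the linearization of $g\mapsto A_g$ is infinitely smoothing, which prevents a direct use of the inverse function theorem. We show that a jump in a high derivative of the metric makes the linearization Fredholm. We then work alternately in two separate regions. A jump in one region absorbs the error made in smoothing out the jump in the other, and the orders of the jumps tend to infinity.

### 4.1 Layered Metrics

A *profile* is a compactly supported pair $w=(\phi,\psi)$ of $C^{20}$ functions on $\mathbb R$. It defines the metric
$$g_w=dt^2+e^{2\phi+2\psi}dx^2+e^{2\phi-2\psi}dy^2$$
on $\mathbb R^3$. Flatness forces $(e^{\phi\pm\psi})''=0$, hence $w=0$. For $|r|\le1$, let $D[w](r)$ be the defect of $g_w$ per unit area of the $(x,y)$-plane.

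Whenever $D[w]$ is used, we assume $\|w\|_{C^4}<\varepsilon_0$. The absolute constant $\varepsilon_0$ is small enough that the injectivity radius exceeds $2$ and the change of variables in Lemma A.1 is valid. Limits of profiles are taken with supports in a fixed interval.

The map $D$ is additive on profiles whose supports are more than $1$ apart. Its derivative $D'[w]u$ depends only on $w$ within distance $1$ of the support of $u$. A scalar variation $u$ always means $(u,0)$.

Define an automorphism of $\mathcal E$ by
$$\Lambda f=\bigl[16(\theta^2-3)\mathcal M_3\bigr]^{-1}f=\frac1{12}\sum_{b\in\{0,\pm\sqrt3\}}(\theta+b)^{-1}(r^2f)'',\tag{4}$$
and put $\Phi=\Lambda D$. This is a $C^3$ map from $C^{20}$ to $Y^2$. By Lemma 3.1, applied on a long torus,
$$\Phi_0[w]:=\lim_{\eta\to0}\eta^{-2}\Phi[\eta w]=\rho_\phi-(\theta^2-3)^{-1}\rho_\psi,\qquad\rho_u(r)=\int u(t)\bigl(u(t+r)-u(t)\bigr)dt .\tag{5}$$

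**Lemma 4.1 (Density).** The functions $\Phi_0[w]$ with $w$ smooth are dense in $\mathcal E$.

*Proof.* They form a convex cone, by scaling and additivity. If it is not dense, some continuous $\ell\ne0$ is nonnegative on it. Put $e(\lambda)=\ell\bigl((\theta^2-3)^{-1}(\cos\lambda r-1)\bigr)$. This is a nonzero even entire function with $e(0)=0$.

Test $\ell$ on $L^{-1/2}\chi(t/L)\cos\lambda t$ in each component, where $\chi$ is a cutoff, and let $L\to\infty$. We obtain $(\theta^2-3)e\ge0$ and $e\le0$. The first nonzero Taylor term $a\lambda^\beta$ of $e$ then satisfies $(\beta^2-3)a>0>a$. This is impossible since $\beta\ge2$. ∎

### 4.2 Kinks

Fix an integer $k\ge1000$. Let $P^m$ consist of the functions supported in a fixed interval $[0,L]$ that are $C^{k+m}$ on $[0,\infty)$ and $O(t^k)$ at $0$. Derivatives at $0$ are taken from the right.

**Definition 4.2 (Kink).** A *$k$-kink* is a translate of a profile that is supported in $[0,\infty)$, is smooth away from $0$, and near $0$ equals
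$$\eta\,t_+^k\,\bigl(1,\sqrt{(2k+1)^2-3}\bigr),\qquad\eta\ne0 .$$

The ratio of the components makes the singularities of the two terms in (5) cancel. The next two lemmas are proved in Appendix A.

**Lemma 4.3 (Leading Term).** Let $4\le m\le20$. For $w\in P^m\times P^{m+1}$,
$$\Phi[w]^{(2k-1)}=\alpha[w]\,\phi^{(k-2)}+\Omega[w]\quad\text{on }[0,1],\tag{6}$$
where $\alpha$ and $\Omega$ are $C^1$ maps into $C^{m+3}[0,1]$. If $\phi^{(k)}(0)\ne0$, then $\alpha[w]$ has no zeros. The same holds for $\Phi_0$. As maps into $C^{2k+m+1}[0,1]$, we have $\eta^{-2}\Phi[\eta\,\cdot]\to\Phi_0$ in $C^1$ on bounded sets.

**Lemma 4.4 (Smoothing).**

(a) If $w$ is a $k$-kink, then $\Phi[w]$ and $\Phi_0[w]$ lie in $Y^{2k+40}$.

(b) Let $w\in P^{19}\times P^{19}$ satisfy $\phi^{(k)}(0)\ne0$ and $\Phi[w]\in Y^{2k+20}$. Then there are smooth profiles $w_\delta\to w$ in $C^{k-1}$, supported in any given neighborhood of $[0,L]$, with $\Phi[w_\delta]\to\Phi[w]$ in $Y^{2k+7}$.

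### 4.3 Absorbing Errors

We first show how to remove a finite-dimensional cokernel.

**Lemma 4.5 (Finitely Many Conditions).** Let $\ell_1,\dots,\ell_d$ be independent continuous functionals on $Y^M$. There are $\tau_1,\dots,\tau_d\in C_c^\infty(6,8)$ and a smooth profile $w^\circ$ such that:

(a) the matrix $\bigl(\ell_i(\Phi_0'[w]\tau_l)\bigr)$ is invertible whenever $w=w^\circ$ on $[5,9]$;

(b) every kink at $0$ has arbitrarily small smooth perturbations, supported in $(4,10)$, after which $\bigl(\ell_i(\Phi'[w]\tau_l)\bigr)$ is invertible.

*Proof.* The entire functions $\ell_i(\cos\lambda r-1)$ of $\lambda$ are independent. Choose distinct $\mu_l>0$ at which their matrix of values is invertible. Let $w^\circ=(\sum\cos\mu_lt,0)$ near $[5,9]$, and choose $\tau_l$ with $\int\tau_l\cos\mu_it\,dt=\delta_{il}$. By (5), $\Phi_0'[w^\circ]\tau_l=2(\cos\mu_lr-1)$. This proves (a). It also shows that the determinant in (b) is nonzero at $\eta w^\circ$ for small $\eta>0$.

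For (b), first make $w$ polynomial near $[5,9]$ by a small perturbation. Under a variation $h$ of the metric, the function $4\pi\int_0^rs^2D(s)\,ds$ varies by
$$\int\operatorname{tr}h\,\Bigl(\operatorname{Vol}B(x,r)-\tfrac23\pi r^3\Bigr)dx-2\pi\int h(v,v)\int_0^rj(v;-s,r-s)\,ds\,dv .$$
The first term comes from the volume elements. The second comes from the first variation of distance and the invariance of $dv$.

For variations supported in $(6,8)$, these kernels are jointly analytic in $r$ and in the parameter of the segment from $w$ to $\eta w^\circ$. The determinant is thus analytic on that segment and not identically zero. So it is nonzero at points arbitrarily close to $w$. It depends only on the profile on $[5,9]$, so we may cut off the perturbation inside $(4,10)$. ∎

Let $I$ be a bounded open interval of length at least $11$.

**Definition 4.6 (Absorption).** A $k$-kink $w$ supported in $I$ *absorbs* an open set $\mathcal U\subset Y^{2k+5}$ *with tolerance $\varepsilon$* if every $f\in\mathcal U\cap Y^{2k+20}$ is a limit in $Y^{2k+7}$ of functions $\Phi[s]$, where $s$ is smooth, is supported in $I$, and satisfies $\|s-w\|_{C^{k-1}}<\varepsilon$.

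The approximation takes place in $Y^{2(k+1)+5}$, the space used by a kink of the next order.

**Lemma 4.7 (Existence of Absorbing Kinks).**

(a) Let $s$ be a smooth profile supported in $I$. There are $k$-kinks $w$ supported in $I$, with $\|w-s\|_{C^{k-1}}$ and $\|\Phi[w]-\Phi[s]\|_{C^{2k+5}}$ arbitrarily small, that absorb a neighborhood of $\Phi[w]$ for each given tolerance.

(b) There are a $k$-kink $w$ supported in $I$, an open ball $\mathcal B\subset Y^{2k+5}$ and a constant $C$ such that, for all small $\eta>0$, the kink $\eta w$ absorbs $\eta^2\mathcal B$ with tolerance $C\eta$.

*Proof.* (a) Translate so that $[0,10]\subset I$ and $s$ is supported in $(0,\infty)$. Obtain $w$ by adding a small kink at $0$. Lemma 4.3 gives the required closeness.

Let $X$ consist of the $u\in C^{k+4}[0,1]$ whose derivatives of order at most $k+4$ vanish at $0$. Extend each $u$ to a function supported in $[0,2]$ by a linear operator that preserves every class $C^l$ at $t=1$ [14]. By (6) with $m=4$,
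$$\bigl(\Phi'[w]u\bigr)^{(2k-1)}=\alpha[w]u^{(k-2)}+(\alpha'[w]u)\,\phi^{(k-2)}+\Omega'[w]u .$$
As an operator $X\to C^6[0,1]$, the first term is Fredholm. The other two factor through $C^7$ and are compact.

If $u$ is smooth and vanishes near $0$, then $w+u$ is a kink. Such $u$ are dense in $X$, so $\Phi[w+u]\in Y^{2k+5}$ for all small $u\in X$, by Lemma 4.4(a). Thus $\Phi'[w]X$ is closed and of finite codimension in $Y^{2k+5}$.

This range depends only on $w$ on $[-1,3]$. Apply Lemma 4.5(b) to a basis of its annihilator. Afterwards, $\Phi'[w]$ maps $X\oplus\operatorname{span}\{\tau_l\}$ onto $Y^{2k+5}$. By Theorem 2.2, every $f$ near $\Phi[w]$ equals $\Phi[\tilde w]$, where $\tilde w=w+u+\tau$ is as close to $w$ as we wish.

Suppose also that $f\in Y^{2k+20}$. If $\tilde\phi\in P^m$ with $4\le m\le18$, then (6) gives $\tilde\phi^{(k-2)}\in C^{m+3}[0,1]$. Hence $u\in C^{k+m+1}[0,1]$ and $\tilde\phi\in P^{m+1}$. By induction $\tilde\phi\in P^{19}$, and Lemma 4.4(b) applies.

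(b) The same argument, using Lemma 4.5(a), gives a kink $w$ at which $\Phi_0'$ is onto. By Lemma 4.3 and Theorem 2.2, the maps $(u,\tau)\mapsto\eta^{-2}\Phi[\eta(w+u+\tau)]$, restricted to the unit ball, cover a fixed ball $\mathcal B$ for all small $\eta$. Conclude as in (a). ∎

### 4.4 Exact Solutions

**Theorem 4.8 (Prescribing the Defect).** For every $N$ there is $L$ with the following property. For each $\varepsilon>0$, every $f$ in some neighborhood of $0$ in $\mathcal E$ equals $D[w]$ for a smooth profile $w\ne0$, supported in $[0,L]$, with $\|w\|_{C^N}<\varepsilon$.

*Proof.* Since $\Lambda$ is an automorphism, we may replace $D$ by $\Phi$. Put $k_0=\max(1000,N+1)$, and take $w$ and $\mathcal B$ from Lemma 4.7(b) on an interval $I$. Lemma 4.1 gives a smooth $s\ne0$ with $-\Phi_0[s]\in\mathcal B$. Translate $s$ into an interval $I'$ of length at least $11$, at distance $2$ from $I$. These two intervals determine $L$.

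Fix $\eta\ll\varepsilon$ so small that $-\Phi[\eta s]\in\eta^2\mathcal B$. Set $w_{k_0}=\eta w$, $s_{k_0}=\eta s$, $\mathcal U_{k_0}=\eta^2\mathcal B$ and $\varepsilon_{k_0}=C\eta$. For $f$ near $0$, the following holds with $k=k_0$.

> The $k$-kink $w_k$ and the smooth profile $s_k$ are supported in different intervals among $I,I'$. The kink absorbs $\mathcal U_k$ with tolerance $\varepsilon_k$, and $f-\Phi[s_k]\in\mathcal U_k$.

Choose $\varepsilon_k>0$ for $k>k_0$ with $\sum_{k>k_0}\varepsilon_k<\frac14\|\eta s\|_{C^0}$. We pass from $k$ to $k+1$ in two steps.

First, Lemma 4.7(a) gives a $(k+1)$-kink $w_{k+1}$ in the interval of $s_k$ with
$$\|w_{k+1}-s_k\|_{C^k}<\varepsilon_{k+1},\qquad f-\Phi[w_{k+1}]\in\mathcal U_k .$$
It absorbs, with tolerance $\varepsilon_{k+1}$, a neighborhood $\mathcal U_{k+1}\subset Y^{2k+7}$ of $\Phi[w_{k+1}]$. We take this neighborhood to have diameter less than $\varepsilon_{k+1}$.

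Second, $f-\Phi[w_{k+1}]\in Y^{2k+20}$ by Lemma 4.4(a). Since $w_k$ absorbs $\mathcal U_k$, there is a smooth $s_{k+1}$ in the interval of $w_k$ with
$$\|s_{k+1}-w_k\|_{C^{k-1}}<\varepsilon_k,\qquad f-\Phi[s_{k+1}]\in\mathcal U_{k+1}.$$
This completes the induction.

Now $\|s_{k+2}-s_k\|_{C^k}<2\varepsilon_{k+1}$. The even and odd subsequences therefore converge in $C^\infty$, to profiles $s'$ and $s''$. Both are $O(\eta)$ in $C^N$, and the one near $\eta s$ is nonzero. Since
$$\|f-\Phi[s_{k+1}]-\Phi[w_{k+1}]\|_{C^0}<\varepsilon_{k+1},$$
we get $f=\Phi[s']+\Phi[s'']=\Phi[s'+s'']$. ∎

To pass to dimension $n$ and radius $R$, use the profile $w(t/R)$ and add a flat factor $\mathbb R^{n-3}$. The Jacobian of the exponential map is multiplicative under products. The defect per unit cross-section, at radius $Rr$, is therefore
$$R\,\mathcal S_n\mathcal S_3^{-1}D[w](r),\qquad|r|\le1 .\tag{7}$$

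**Theorem 4.9 (Flexibility Below the Threshold).** For every $N$ there is $c_N>0$ with the following property. If $g_0$ is flat on $\mathbb T^n$ and $R\sqrt{\lambda_1(g_0)}<c_N$, then every $C^N$-neighborhood of $g_0$ contains a smooth non-flat metric that is perfect on $[0,R]$.

*Proof.* Let $\xi$ be a shortest nonzero frequency. The coordinate $t=\langle\xi,x\rangle/|\xi|$ is defined on the torus modulo $2\pi/\sqrt{\lambda_1}$. Take $c_N=2\pi/(L+2)$, and a small profile $w\neq0$ with $D[w]=0$ from Theorem 4.8. The periodic extension of $w(t/R)$ defines a metric on the torus. Its defect vanishes on $[0,R]$ by (7). ∎

**Theorem 4.10 (Every Germ on Every Manifold).** Let $\mathbb X$ be a closed connected manifold of dimension $n\ge3$. Let $V>0$, and let $\kappa$ be smooth and even with $\kappa(0)=1$. There is a smooth non-flat metric $g$ of volume $V$ such that $K_g(r)=\omega_nr^n\kappa(r)/V$ for all sufficiently small $r$.

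*Proof.* Since $\mathbb T^{n-1}$ embeds in $\mathbb R^n$, there is a metric $g_0$ of volume $V$ on $\mathbb X$ containing a flat cylinder $[0,l]\times\mathbb R^{n-1}/\mathbb Z^{n-1}$. By (1), the required defect is $A_*=V(\kappa-1+\theta\kappa/n)$.

As $R\to0$, the function $R^{-1}(A_*-A_{g_0})(R\,\cdot)$ tends to $0$ in $\mathcal E$. By Theorem 4.8, for small $R$ it equals $\mathcal S_n\mathcal S_3^{-1}D[w]$ for a small $w\neq0$ supported in $[0,L]$. Insert $w(t/R)$ in the middle of the cylinder. By (7), the new metric has defect $A_*$ on $[0,R]$.

The volume has changed by $O(R)$. Restore it by adjusting the length of a remaining flat part of the cylinder, which does not affect the defect on $[0,R]$. ∎

By (1), every germ of a function $K_g$ has the form in Theorem 4.10.

## 5 Discussion

On surfaces, the aggregated density function at small radii detects both the Euler characteristic and flatness. In higher dimensions it detects neither topology nor flatness, since the set of possible germs is the same on every closed connected manifold. Near a flat torus, the score certifies flatness once the radii reach the order of $\lambda_1^{-1/2}$, and this order cannot be improved.

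Three limits of these results should be noted. We have not determined the sharp threshold between $c_N$ and $C_n$, and our $c_N$ is not explicit. Theorem 3.3 and Corollary 3.4 are local, and we do not know whether every analytic perfect metric is flat. Finally, our examples are perfect only on average, so they do not bear on the pointwise conjecture of [6].

## Appendix A: Regularity of the Defect

The defect is about twice as differentiable as the metric, because derivatives in $r$ can be shared between the two ends of a geodesic. Throughout, $k\ge1000$.

### A.1 A Two-Point Formula

For a weight $W(a,\sigma,r)$ on $\mathbb R\times[0,1]^2$, put
$$B_W(p,q)(r)=\int_0^1\!\!\int_{\mathbb R}p(a)\,q(a+r\sigma)\,W(a,\sigma,r)\,da\,d\sigma .$$

**Lemma A.1 (Two-Point Formula).** If $w\in C^{k-1}$ has bounded $k$th derivative, then
$$(r^2D[w])^{(2k)}=\sum_{p,q}B_{W_{pq}[w]}(p,q),$$
where $p,q$ range over $\phi^{(i)},\psi^{(i)}$ with $1\le i\le k$. The weights have the following properties.

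(i) The map $w\mapsto W_{pq}[w]$ is $C^1$ from $C^{k-100}$ to $C^{100}$.

(ii) The value $W_{pq}[w](a,\sigma,r)$ depends only on $w$ near $[a-2r,a+2r]$.

(iii) If $p,q$ both have order $k$, then $W_{pq}(a,1,r)=0$ unless both are $\phi^{(k)}$. In that case, call the weight $W_*$. Then $W_*[w](a,1,r)\ne0$ for $r>0$, and $W_*[0](a,1,r)=(-1)^k4r^2$.

*Proof.* By mollification it suffices to treat smooth $w$. Invariance of $dv$ shows that $\int(j(v;s_1,s_2)-(s_2-s_1)^2)\,dv$ depends only on $s_2-s_1$. Hence
$$(r^2D)^{(2k)}=(-1)^k\int\partial_1^k\partial_2^kj(v;0,r)\,dv .$$

Expand the integrand using the two Jacobi equations. Since $j$ is quadratic in $J$ and $k\ge3$, each term contains curvature at both ends. In the natural orthonormal frame, the components of $\nabla^i\mathrm{Rm}$ are polynomials in $w',w'',\dots$, and each monomial contains $i+2$ derivatives in total. So each end contributes a nonconstant monomial with at most $k$ derivatives in total.

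At the two ends, select factors $p$ and $q$ of highest order. The remaining factors have order at most $k/2$. Collect them, together with the Jacobi fields, parallel frames and volume element, into a coefficient. Average it over the choice of initial frame and over the isometry $(x,y)\mapsto(-x,-y)$. The result is a $C^{300}$ function of the initial height $a$, the direction $v$ and $r$, and it depends in a $C^1$ way on $w\in C^{k-100}$.

Describe $v$ by $c=\dot t(0)$ and an azimuth. By the symmetry, the coefficient and the height $t(s)$ along the geodesic are even in the polar angle at both poles. By Whitney's theorem [15], they keep half their derivatives as functions of $c\in[-1,1]$. For small $\varepsilon_0$, the map
$$c\mapsto\sigma=\int_0^1\dot t(rs)\,ds$$
is $C^1$-close to the identity and fixes $\pm1$. Change variables to $\sigma$, so that $t(r)=a+r\sigma$, and integrate out the azimuth. On the part $\sigma<0$, exchange the two ends. This gives the formula, (i) and (ii).

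Terms of order $k$ at both ends arise only from $\operatorname{tr}\mathcal R^{(k-2)}(0)\operatorname{tr}\mathcal R^{(k-2)}(r)\,j$. At $\sigma=\pm1$ the geodesic is a $t$-line, along which $\operatorname{tr}\mathcal R=-2(\phi''+\phi'^2+\psi'^2)$. Since $j$ and the Jacobian factors are positive, (iii) follows. ∎

Put $\Psi=\Phi-\Phi_0$ and $U_{pq}[w]=W_{pq}[w]-W_{pq}[0]$. The weights $W_{pq}[0]$ give the quadratic part of $D$. So (4) yields
$$\Psi[w]^{(2k-2)}=\frac1{12}\sum_{b\in\{0,\pm\sqrt3\}}(\theta+b+2k-2)^{-1}Z,\qquad Z=\sum_{p,q}B_{U_{pq}[w]}(p,q).\tag{8}$$

Suppose that $\delta\ge0$ and $|w^{(i)}(t)|\le C(\delta+|t|)^{k-i}$ for $i\le k$. Then
$$|\partial^lU_{pq}[w](a,\sigma,r)|\le C'(\delta+|a|+r)^{100}\qquad(|l|\le100).\tag{9}$$
To see this, put $\varrho=\delta+|a|+r$. By (ii), we may cut off $w$ at scale $10\varrho$. The resulting profile has $C^{k-100}$ norm $O(\varrho^{100})$, and (i) applies for small $\varrho$. For other $\varrho$, boundedness of the weights suffices.

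### A.2 Proof of Lemma 4.3

Fix a term $B_U(p,q)$ of $Z$. Both $p$ and $q$ are $C^m$ on $[0,\infty)$ and vanish on $(-\infty,0)$. Let $q_i\in C^{m+i}[0,\infty)$ be the $i$th primitive of $q$ that vanishes near $+\infty$. Four integrations by parts in $a$ give
$$B_U(p,q)=\sum_{i=0}^3(-1)^{i+1}\int_0^1\partial_a^i(pU)\big|_{a=0}\,q_{i+1}(r\sigma)\,d\sigma+\int_0^1\!\!\int_0^\infty\partial_a^4(pU)\,q_4(a+r\sigma)\,da\,d\sigma .$$
The last term is $C^{m+4}$ in $r$. By (9) with $\delta=0$, each boundary coefficient is $r^4$ times a $C^{90}$ function of $(\sigma,r)$.

Integrate the boundary terms by parts twice in $\sigma$, using one factor of $r$ each time. This gives
$$B_U(p,q)=-p(0)\frac{U(0,1,r)}r\,q_2(r)+r^2z_1+z_2,\qquad z_1\in C^{m+3},\quad z_2\in C^{m+4}.$$
The first term vanishes unless $p$ has order $k$, and it can be included in $r^2z_1$ unless $q$ has order $k$. By (iii), only $p=q=\phi^{(k)}$ remains.

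For $z\in C^{m+2}$ and $b>0$,
$$\bigl((\theta+b)^{-1}(r^2z)\bigr)'=rz-b\,r(\theta+b+2)^{-1}z\equiv rz\pmod{C^{m+3}} .$$
Differentiating (8) therefore gives, modulo $C^{m+3}$,
$$\Psi[w]^{(2k-1)}\equiv-\phi^{(k)}(0)\,\frac{(W_*[w]-W_*[0])(0,1,r)}{4r^2}\,\phi^{(k-2)} .$$

For the quadratic part, integrate by parts twice in $\rho_\phi^{(2k)}=(-1)^k\int_0^\infty\phi^{(k)}(a)\phi^{(k)}(a+r)\,da$. Modulo $C^{m+3}$, this gives
$$\rho_\phi^{(2k-1)}\equiv-(-1)^k\phi^{(k)}(0)\,\phi^{(k-2)} .$$
Since $\psi\in P^{m+1}$, the same computation shows that its contribution to $\Phi_0^{(2k-1)}$ is $C^{m+3}$. Adding these formulas proves (6), with
$$\alpha[w](r)=-\phi^{(k)}(0)\,\frac{W_*[w](0,1,r)}{4r^2}.$$
If $\phi^{(k)}(0)\neq0$, this is nonzero for $r>0$ by (iii), and at $r=0$ by (iii) and (9).

Every term above is a bounded multilinear expression in $w$ and the weights, so $C^1$ dependence follows from (i). Finally, $U_{pq}[\eta w]$ and its derivative in $w$ are $O(\eta)$ on bounded sets. Together with Taylor's formula for $\Phi$ in $Y^2$, this proves the convergence statement. ∎

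### A.3 Mollifying the Remainder

**Lemma A.2 (Convergence of the Remainder).** Let $m\le100$. Suppose that smooth profiles $w_\delta$ converge to $w$ in $C^{k-1}$ as $\delta\to0$, and that
$$|w_\delta^{(i)}(t)|\le C(\delta+|t|)^{k-i}\qquad(i\le k+m).\tag{10}$$
Then $\Psi[w_\delta]\to\Psi[w]$ in $Y^{2k+m-3}$.

*Proof.* Let $\chi$ be smooth, equal to $0$ on $(-\infty,-\frac12]$ and to $1$ on $[-\frac14,\infty)$. Split each $B_U(p,q)$ using the factors $\chi(a/(\delta+r\sigma))$ and $1-\chi(a/(\delta+r\sigma))$.

In the first part, $\delta+|a+r\sigma|$ is comparable to $\delta+|a|+r\sigma$, and we differentiate in $r$ directly. In the second part, $|a|$ is comparable to $\delta+|a|+r\sigma$. There we take $a+r\sigma$ as the integration variable, so that derivatives fall on $p$ instead of $q$.

In both parts, (10) shows that each derivative of $p$, $q$ or the cutoff costs at most
$$\frac{C\sigma}{\delta+|a|+r\sigma}\le\frac C{\delta+|a|+r}.$$
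By (9), $Z$ stays bounded in $C^m$. By (8), $\Psi[w_\delta]$ stays bounded in $Y^{2k+m-2}$. It converges uniformly, so the claim follows by interpolation. ∎

For $u\in P^m$, the bounds (10) hold on compact sets for the convolutions $u*\delta^{-1}\mu(\cdot/\delta)$, uniformly for $\mu$ in a bounded subset of Schwartz space. Indeed, $|u^{(i)}|\le C|t|^{k-i}$ for $i\le k$. For $k<i\le k+m$, the distribution $u^{(i)}$ is a bounded function plus derivatives of the Dirac mass of order at most $i-k-1$. In particular,
$$w\in P^m\times P^m\quad\Longrightarrow\quad\Psi[w]\in Y^{2k+m-3}.\tag{11}$$

### A.4 Proof of Lemma 4.4

(a) Suppose $u=\eta t_+^k$ near $0$ and $u$ is smooth elsewhere. Then $u^{(k+1)}$ is a Dirac mass plus a smooth function. So $\rho_u$ equals $b_k\eta^2|r|^{2k+1}$ plus a smooth even function, where $b_k$ depends only on $k$. For a kink, these singular terms cancel in (5), and $\Phi_0[w]\in\mathcal E$. Now apply (11) with $m=43$.

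(b) Write $w=w_1+w_2$, where $w_1=(\phi_1,\psi_1)$ is a cutoff of the one-sided Taylor polynomial of degree $k+19$. Then $w_2\in C^{k+19}(\mathbb R)$, and we mollify it in the usual way. The terms of $\Phi_0[w]$ that involve $w_2$ lie in $Y^{2k+19}$. They converge there as long as the approximations of $w_1$ converge in $H^k$.

By (11) and the hypothesis, it follows that $\Phi_0[w_1]\in Y^{2k+16}$. Hence, for a suitable constant,
$$\Gamma=(\theta^2-3)\rho_{\phi_1}-\rho_{\psi_1}+\mathrm{const}$$
is a compactly supported $C^{2k+14}$ function on $\mathbb R$. Its Fourier transform is
$$\hat\Gamma=\mathcal L\Pi-|\hat\psi_1|^2,\qquad\Pi=|\hat\phi_1|^2,\quad\mathcal L=(\theta+1)^2-3 .$$
Here $\Pi$ is a classical symbol whose leading term is a positive multiple of $\lambda^{-2k-2}$.

Fix a smooth even function $\Xi$ that vanishes on $[-1,1]$, with $0\le\theta^2\Xi\le1$ everywhere and $\theta^2\Xi=1$ for $|\lambda|\ge2$. Then $\theta\Xi\ge0$, and $e^{-\Xi/2}$ is a Schwartz function. With $\Xi_\delta(\lambda)=\Xi(\delta\lambda)$, define
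$$\hat\phi_{1,\delta}=e^{-\Xi_\delta/2}\hat\phi_1,\qquad\hat\psi_{1,\delta}=m_\delta\hat\psi_1 .$$
Here $m_\delta=1$ for $|\lambda|\le1/\delta$, and elsewhere $m_\delta$ is the positive square root of
$$\frac{\mathcal L(e^{-\Xi_\delta}\Pi)}{\mathcal L\Pi}=e^{-\Xi_\delta}\left[1-2(\theta\Xi_\delta)\frac{(\theta+1)\Pi}{\mathcal L\Pi}+\bigl((\theta\Xi_\delta)^2-\theta^2\Xi_\delta\bigr)\frac\Pi{\mathcal L\Pi}\right].$$

At infinity, $(\theta+1)\Pi\sim-(2k+1)\Pi$ and $\mathcal L\Pi\sim((2k+1)^2-3)\Pi$. So the bracket is at least $\frac12$ for small $\delta$. The functions $m_\delta(\cdot/\delta)$ therefore form a bounded subset of Schwartz space and equal $1$ on $[-1,1]$. Thus $w_{1,\delta}$ is smooth, satisfies (10) with $m=19$ on compact sets, and converges to $w_1$ in $H^k$ and $C^{k-1}$.

By construction, replacing $w_1$ with $w_{1,\delta}$ replaces $\hat\Gamma$ with $m_\delta^2\hat\Gamma$. The corresponding functions converge to $\Gamma$ in $H^{2k+14}$, so $\Phi_0[w_{1,\delta}]\to\Phi_0[w_1]$ in $Y^{2k+13}$.

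Outside any neighborhood of $[0,L]$, all Sobolev norms of $w_{1,\delta}$ decay faster than every power of $\delta$. We may therefore cut it off without affecting these conclusions. Adding the mollification of $w_2$ gives $w_\delta$, with $\Phi_0[w_\delta]\to\Phi_0[w]$ in $Y^{2k+13}$. Lemma A.2 gives $\Psi[w_\delta]\to\Psi[w]$ in $Y^{2k+16}$, which completes the proof. ∎
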